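\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite,microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\RSS}{\mathsf{RSS}}
\newcommand{\AMP}{\mathsf{AMP}}
\newcommand{\MMSE}{\mathsf{MMSE}}
\renewcommand{\hat}{\widehat}
\allowdisplaybreaks

\title{All-or-Nothing in Running Time:\\ The Cost of Crossing the Replica Symmetric Barrier}
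\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a $k$-sparse vector $\beta\in\reals^p$ from $n\asymp k\log(p/k)$ noisy Gaussian measurements, where $k\to\infty$ and $k/p\to0$. For priors whose single-letter MMSE tends to a step, Reeves, Xu and Zadik found two all-or-nothing thresholds, $n_\MMSE<n_\AMP$. Between them the replica symmetric potential has a barrier. We show that the height of this barrier is a running time.

Specifically, $\beta$ can be recovered in time
\[
\exp\Big\{\tfrac12\big(n_\AMP-n-n\log(n_\AMP/n)\big)+o(n)\Big\}.
\]
Our main result is that this exponent is optimal among all searches that access the design through matrix--vector products and make $o(n)$ of them along each branch, with arbitrary restarts, branching and local pruning. More generally, for every profile of coefficient sizes and every exponential budget, we determine the best error in this class, ties apart. It is given by the lowest point of the potential that can be reached without a climb higher than the budget. One algorithm attains it without knowing the profile or the noise level.
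\end{abstract}

\section{Introduction}

Suppose that we observe $X$ and
\begin{align}
Y=X\beta+\sigma W, \label{eq:model}
\end{align}
where $X\in\reals^{n\times p}$ and $W\in\reals^n$ have independent $\normal(0,1)$ entries. The vector $\beta$ is independent of $(X,W)$, has about $k$ nonzero entries, and has norm close to one. The signal-to-noise ratio $\snr=1/\sigma^2$ is a fixed constant. We write $L=\log(p/k)$ and work in the regime
\begin{align}
k\to\infty,\qquad L\to\infty,\qquad \frac{n}{2kL}\to d\in(0,\infty). \label{eq:regime}
\end{align}
Exhaustive search over supports takes time $e^{(1+o(1))kL}$.

Reeves, Xu and Zadik \cite{RXZ} studied i.i.d.\ priors for which the minimum mean-squared error (MMSE) of the scalar Gaussian channel tends to a step function. As we check in Section~\ref{sec:app}, such priors are sparse up to a shift, with total entropy $(1+o(1))kL$. They showed that the MMSE of \eqref{eq:model} and the error of approximate message passing (AMP) drop from $1$ to $0$ at, respectively,
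\begin{align}
n_\MMSE=\frac{2kL}{\log(1+\snr)}\qquad\text{and}\qquad n_\AMP=2kL\Big(1+\frac1\snr\Big).
\end{align}
Both thresholds come from the replica symmetric (RS) potential. Between the thresholds it has two local minima: AMP stops at the first, and the MMSE is given by the second. The local maximum that separates them has no role in either result. This paper asks what its height measures.

The answer is the exponent of a running time. With $\phi(x)=x-\log x-1$, the height is
\begin{align}
\frac n2\,\phi\Big(\frac{n_\AMP}{n}\Big). \label{eq:height}
\end{align}
We give an algorithm that recovers $\beta$ with this exponent. We then prove a matching lower bound for a class that we call \emph{shallow first-order searches}. Such a search explores a tree. Along each branch it multiplies $o(n)$ adaptively chosen vectors by $X$ and $X^\top$, and does unlimited computation on the answers. If its exponent is smaller than \eqref{eq:height}, no branch comes close to $\beta$, and any short list of estimates that it reports is no better than zero. Thus there is a third all-or-nothing transition, in running time.

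The results hold for every sparse prior with a limiting profile of coefficient sizes, in which case the potential may have many barriers. They give a formula for the optimal error at each exponential budget, with the AMP formula and the MMSE formula as its two ends.

Earlier evidence for a computational gap in sparse regression includes the overlap gap property \cite{GZ}, superpolynomial hitting times for low-temperature Markov chains when $n=o(kL)$ \cite{CSZ}, and low-degree bounds for detection \cite{FP,AV}. AMP is optimal among general first-order methods with a bounded number of iterations \cite{CMW}. In the spiked Wigner model it is optimal, under a stability condition, among polynomials of sublinear degree \cite{FJSW}. These results show where efficient methods stop, but do not give the exponent needed to go further. For sparse PCA, trade-offs between signal strength and time are known up to constant or logarithmic factors in the exponent \cite{DKWB,BWZ}. An exact metastability exponent is known for one process, Langevin dynamics in a spiked matrix model \cite{GGY}. We know of no earlier result that identifies the exact exponent in a hard phase of regression for a whole class of algorithms.

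Several ideas are borrowed. The algorithm is sequential decoding \cite{Fano} on the lattice of subsets, with a score like the extended BIC \cite{CC}. Lower bounds for searching random trees appear in \cite{JB,ABM}, and lower bounds for matrix--vector queries in \cite{SER}. The largest climb of a landscape also governs simulated annealing \cite{Hajek}. The main new step is to combine Gaussian conditioning \cite{Bolt,BM} with an energy-increment argument in the style of \cite{FK}. This shows that progress made with arbitrary dense queries is as expensive as finding a subset of the support.

\section{Preliminaries}

\subsection{The Replica Symmetric Potential in the Sparse Limit}

Let $\Sigma$ be the support of $\beta$, and define
\begin{align}
\cI_\beta(t):=\frac1k\sum_{j}\min\{tk\beta_j^2,1\},\qquad t>0.
\end{align}

\begin{assumption}\label{ass}
The limits \eqref{eq:regime} hold and the law of $\beta$ is invariant under permutations. Moreover $\Prob(|\Sigma|\le k)\to1$ and $\E\, 2^{|\Sigma|}=e^{O(k)}$. Finally, in probability, $\|\beta\|\to1$ and $\cI_\beta(t)\to\cI(t)$ for each $t>0$, where $\cI$ is deterministic.
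\end{assumption}

For example, put $k$ independent copies of $Z/\sqrt k$ at random positions, where $\E Z^2=1$. Then $\cI(t)=\E\min\{tZ^2,1\}$. The normalized potential and the error associated with $t$ are
\begin{align}
\cF(t):=\cI(t)+d\,\phi\Big(\frac{\sigma^2t}{d}\Big),\qquad \err(t):=\frac dt-\sigma^2.
\end{align}

To compare this with the usual potential, let the variables $\sqrt p\,\beta_j$ be i.i.d.\ copies of $\beta_0$. Put $I(s)=I(\beta_0;\sqrt s\beta_0+N)$ with $N\sim\normal(0,1)$, and $\delta=n/p$. The RS potential of \cite{RP,BDMK}, in the form used in \cite{RXZ}, is $I(s)+\frac\delta2\phi(s/(\delta\,\snr))$. By the next lemma it turns into $\cF$ if we set $\eps=k/p$, substitute $s=2\eps Lt$ and divide by $\eps L$. For finite alphabets this sparse limit is studied in \cite{LBM}.

\begin{lemma}\label{lem:single}
Suppose that $\Prob(\beta_0\ne0)=\eps$ and $\E\beta_0^2\le2$, and let $L=\log(1/\eps)$. For fixed $t>0$ and $\eps\to0$,
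\[
\frac{I(2\eps Lt)}{\eps L}=\frac1\eps\,\E\min\{t\eps\beta_0^2,1\}+o(1).
\]
\end{lemma}
\begin{proof}
Let $s=2\eps Lt$, and define the $\sqrt{2L}$-Lipschitz function
\begin{align}
g(z):=\min\{z^2/2,L\}. \label{eq:g}
\end{align}
The claim is that $I(s)=\E g(\sqrt s\beta_0)+o(\eps L)$. The output density is at most $(e^{-y^2/2}+\eps)/\sqrt{2\pi}\le 2e^{-g(y)}/\sqrt{2\pi}$. So the relative entropy of $\normal(a,1)$ with respect to the output law is at least $g(a)-\sqrt{2L}-2$. Averaging over $\{\beta_0\neq0\}$ gives the lower bound.

For the upper bound, condition on whether $s\beta_0^2\ge2L$, an event of probability $\eps_1\le\eps$. With $h$ the binary entropy,
\[
I(s)\le h(\eps_1)+\frac{\eps_1}2\log\Big(1+\frac{2s}{\eps_1}\Big)+\frac s2\,\E[\beta_0^2;\,s\beta_0^2<2L].
\]
The first term is at most $\eps_1L+\eps$ and the second is $O(\eps\log L)$.
\end{proof}

\begin{lemma}\label{lem:min}
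The function $\cF$ is continuous, decreases on $(0,d/(1+\sigma^2)]$, and tends to infinity at $0$ and at $\infty$. If $t$ is a local minimizer, then $\cI'(t)=\err(t)$, and $\sum_{j:\,tk\beta_j^2<1}\beta_j^2\to\err(t)$ in probability.
\end{lemma}
\begin{proof}
The function $\cI$ is concave with slopes in $[0,1]$, and the one-sided derivatives satisfy $\cF'_\pm=\cI'_\pm-\err$. This gives the first claim. At a local minimizer $\cI'_-\le\err\le\cI'_+$, and concavity forces equality. The sum is the right derivative of the concave function $\cI_\beta$, so it converges wherever $\cI$ is differentiable.
\end{proof}

Thus at a local minimizer $\err(t)$ is the limiting single-letter MMSE. Define the \emph{climb} at $t$ by
\begin{align}
D(t):=\cF(t)-\min_{0<u\le t}\cF(u).
\end{align}
For a budget $B>0$, set
\begin{align}
\underline\tau_B&:=\min\{t:D(t)\ge B\}, & \underline t_B&:=\text{the smallest minimizer of $\cF$ on }(0,\underline\tau_B],\\
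\overline\tau_B&:=\inf\{t:D(t)>B\}, & \overline t_B&:=\text{the largest minimizer of $\cF$ on }(0,\overline\tau_B].
\end{align}
Since $D(\underline\tau_B)=D(\overline\tau_B)=B>0$, both $\underline t_B$ and $\overline t_B$ are local minimizers of $\cF$. They are equal unless a barrier has height exactly $B$ or two minima have the same value.

\subsection{First-Order Searches}

\begin{definition}
A \emph{first-order search} is a finite rooted tree in which each node $w$ holds vectors $x_w\in\reals^p$ and $u_w\in\reals^n$. The \emph{view} of $w$ consists of $Y$, a random seed independent of $(\beta,X,W)$, and the products $Xx_a$ and $X^\top u_a$ for all proper ancestors $a$ of $w$. Measurable functions of the view determine $x_w$ and $u_w$, whether $w$ is \emph{live}, and whether $w$ \emph{reports} $x_w$ as an estimate. The parent of a live node must be live, and only live nodes report. The \emph{work} is the number of live nodes. The search is \emph{shallow} if the depth of the tree is $o(n)$.
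\end{definition}

The tree may be arbitrarily large. The functions may depend on the prior and need not be efficiently computable. A single branch can run $o(n)$ iterations of AMP with any denoiser, of proximal gradient descent, or of orthogonal matching pursuit. Branching and pruning allow for restarts, guessing, decimation and backtracking. Different branches do not exchange their answers.

\section{Main Results}

For $A\subseteq[p]$ with $|A|\le k$, let $\hat\beta_A\in\reals^p$ be the least-squares fit supported on $A$, and let $\RSS(A)=\|Y-X\hat\beta_A\|^2$. Define the score
\begin{align}
\Psi(A):=(L+\sqrt L)\,|A|+\frac n2\log\RSS(A).
\end{align}
Call $A$ \emph{$B$-admissible} if $\Psi(A)\le\Psi(A')+BkL$ for all $A'\subseteq A$. Call it \emph{reachable} if it can be built from $\emptyset$, one element at a time, through $B$-admissible sets. The \emph{bounded-climb algorithm} has three steps.
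\begin{enumerate}
\item List the reachable sets.
\item For each reachable set that is $L^{-1/4}$-admissible, report the fit on its subset of lowest score.
\item Output the reported fit $\hat\beta$ whose set has the lowest score.
\end{enumerate}
Its only parameters are $k$ and $B$. Time is counted in arithmetic operations.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold and fix $B>0$. The bounded-climb algorithm runs in expected time at most $e^{(B+o(1))kL}$, and with probability tending to one,
\[
\|\hat\beta-\beta\|^2\le\err(\underline t_B)+o(1).
\]
Steps 1 and 2 can be carried out by a shallow first-order search with expected work at most $e^{(B+o(1))kL}$ and $e^{o(n)}$ expected reports.
\end{theorem}

The main theorem is the converse.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass} hold and fix $B>0$. For any shallow first-order search with expected work at most $e^{(B+o(1))kL}$, the following hold with probability tending to one.
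\begin{enumerate}[(a)]
\item Every live node satisfies $\|x_w-\beta\|^2\ge\err(\overline\tau_B)-o(1)$.
\item If the expected number of reports is $e^{o(n)}$, then every report satisfies $\|x_w-\beta\|^2\ge\err(\overline t_B)-o(1)$.
\end{enumerate}
\end{theorem}

\begin{remark}
When $\underline t_B=\overline t_B$, the two theorems determine the optimal error. For large $B$ this point is the global minimizer of $\cF$, as in the formula for the MMSE. If the first stationary point is a strict local minimum, then for small $B$ it is that point, as in the formula for AMP.
\end{remark}

\begin{remark}
Both parts allow the final estimate to be chosen by someone who knows $\beta$. This is why (b) limits the number of reports: among $e^{BkL}$ blind guesses, some have a constant overlap with $\beta$. A limit on the depth is also needed, since a single branch of depth $n$ can read all of $X$.
\end{remark}

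\begin{cor}[All-or-nothing in running time]\label{cor:aon}
Let Assumption~\ref{ass} hold with $\cI(t)=\min\{t,1\}$, and suppose that $1/\log(1+\snr)<d<1+1/\snr$. Put
\begin{align}
\Delta:=d\,\phi\Big(\frac{1+\sigma^2}{d}\Big)=\lim\frac1{kL}\cdot\frac n2\,\phi\Big(\frac{n_\AMP}n\Big).
\end{align}
If $B>\Delta$, the error of the bounded-climb algorithm tends to $0$ in probability. If $B<\Delta$, then in Theorem~\ref{thm:lower} every live node has error at least $d-\sigma^2>0$, and every report in part (b) has error at least $1-o(1)$.
\end{cor}

\subsection{Illustration of Theorems~\ref{thm:upper} and \ref{thm:lower} via the step potential}

We deduce the corollary from the shape of $\cF$. When $\cI(t)=\min\{t,1\}$, the derivative of $\cF$ is $1+\sigma^2-d/t$ for $t<1$ and $\sigma^2-d/t$ for $t>1$. The hypothesis on $d$ implies $\sigma^2<d<1+\sigma^2$. So $\cF$ has exactly three turning points:
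\begin{center}
\begin{tabular}{lccc}
 & $t$ & $\cF(t)$ & $\err(t)$\\ \hline
local minimum & $d/(1+\sigma^2)$ & $d\log(1+\snr)$ & $1$\\
local maximum & $1$ & $d\log(1+\snr)+\Delta$ & $d-\sigma^2$\\
global minimum & $d/\sigma^2$ & $1$ & $0$
\end{tabular}
\end{center}
If $B<\Delta$, then $\overline\tau_B<1$ and $\overline t_B$ is the first point. If $B>\Delta$, then $\underline t_B$ is the third. This proves Corollary~\ref{cor:aon}.

Informally, $\Delta$ counts impostors. A subset of $\Sigma$ of size $\gamma k$ lowers the residual variance from $1+\sigma^2$ to $1-\gamma+\sigma^2$. The number of sets of null columns that do equally well is about
\[
\exp\Big\{kL\Big(\gamma-d\log\frac{1+\sigma^2}{1-\gamma+\sigma^2}\Big)\Big\}.
\]
This is largest at $\gamma=1+\sigma^2-d$, where it equals $e^{\Delta kL}$. The algorithm visits all these sets. The lower bound shows that $o(n)$ further products cannot separate the true subsets from them, and that no choice of queries avoids this stage.

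\section{Application: Step priors and sparse binary regression}\label{sec:app}

Corollary~\ref{cor:aon} covers every family of priors allowed in \cite{RXZ}. Let $\pi=\pi_p$ have mean zero, variance one, finite entropy $H$ and single-letter MMSE function $M$. The step condition \cite[Assumption 1]{RXZ} is that $M(2Ht)$ tends to $1$ for $t<1$ and to $0$ for $t>1$.

\begin{lemma}\label{lem:step}
Suppose that the step condition holds, and let $a$ be the heaviest atom of $\pi$, with mass $1-\eps$. Then $\eps\to0$, $a\to0$ and $H\sim\eps\log(1/\eps)$. Suppose also that $\eps p\to\infty$, that $n/(2pH)\to d$, and that the variables $a+\sqrt p\,\beta_j$ are i.i.d.\ with law $\pi$. Then Assumption~\ref{ass} holds with $k\sim\eps p$ and $\cI(t)=\min\{t,1\}$.
\end{lemma}

The shift by $a$ is removed from the data with one product $X\mathbf 1$. The sparsity $\eps$ may decay arbitrarily slowly, which corresponds to the iterated limit of \cite{RXZ}.

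The basic example is sparse binary regression \cite{RXZb}, where $\beta=\mathbf 1_\Sigma/\sqrt k$ for a uniform $k$-subset $\Sigma$. Here $\cI_\beta(t)=\min\{t,1\}$ exactly. An obvious way to improve on exhaustive search is to guess enough of $\Sigma$ that the remaining problem is above its AMP threshold. This means guessing a fraction $1+\sigma^2-d$. The table compares the exponents, in units of $kL$, as $n$ decreases to $n_\MMSE$.
\begin{center}
\begin{tabular}{lccc}
 & $\snr=1$ & $\snr=5$ & $\snr=100$\\ \hline
exhaustive search & $1$ & $1$ & $1$\\
guessing up to the AMP threshold & $0.557$ & $0.642$ & $0.793$\\
barrier height $\Delta$ & $0.086$ & $0.215$ & $0.460$
\end{tabular}
\end{center}
At $n_\MMSE$ we have $\Delta\sim\snr/8$ as $\snr\to0$. Near $n_\AMP$, the exponent $\Delta$ is quadratic in the number of missing samples, while the cost of guessing is linear.

Theorem~\ref{thm:lower} does not extend to all algorithms. The meet-in-the-middle method of \cite{HS} compares answers from different branches, and it is faster when the noise is very small.

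\begin{prop}\label{prop:mitm}
In sparse binary regression with $k$ even and $d>1/\log(1+\snr)$, there is an algorithm with expected time at most $e^{(1/2+6d+o(1))kL}$ whose error tends to $0$ in probability.
\end{prop}

For $d<1$ we have $\Delta\ge1-d+d\log d$, which exceeds $1/2+6d$ when $d\le0.04$. Such $d$ lie between the thresholds once the constant $\snr$ is large enough. In that range shallow first-order searches are provably suboptimal by an exponential factor. We do not know whether $\Delta$ can be beaten near $n_\AMP$. Our proofs also use $k/p\to0$. At fixed sparsity the hard phase is predicted to be glassy \cite{AFUZ}, and we make no claim about the exponent there.

\appendix

\section{Properties of the potential and the score}

We write $X_j$ for a column of $X$, $\beta_S$ for $\beta$ with its entries outside $S$ set to zero, and $P_V$, $P_V^\perp$ for orthogonal projections. Constants depend only on $d$, $\sigma$ and the constant in Assumption~\ref{ass}. Note that $k\sqrt L$ and $\log p=L+\log k$ are both $o(n)$. Except when bounding expectations, we work on the event that $|\Sigma|\le k$ and $\|\beta\|\le2$.

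We use one standard estimate \cite[Theorem II.13]{DS}. If $a\ge b$, then with probability at least $1-2e^{-x^2/2}$ all singular values of an $a\times b$ standard Gaussian matrix lie in
\begin{align}
[\sqrt a-\sqrt b-x,\ \sqrt a+\sqrt b+x]. \label{eq:sv}
\end{align}

\subsection{The potential on subsets of the support}

Let $d_p=n/(2kL)$ and $\cF_\beta(t)=\cI_\beta(t)+d_p\phi(\sigma^2t/d_p)$. The function $\cI_\beta$ is $\|\beta\|^2$-Lipschitz. So under Assumption~\ref{ass}, $\cF_\beta\to\cF$ in probability, uniformly on compact subsets of $(0,\infty)$. For $S\subseteq\Sigma$ define
\[
v(S):=\|\beta_{\Sigma\setminus S}\|^2,\qquad t(S):=\frac{d_p}{\sigma^2+v(S)},\qquad G(S):=\frac{|S|}k+d_p\log\Big(1+\frac{v(S)}{\sigma^2}\Big).
\]
The values $t(S)$ stay in a fixed compact subset of $(0,\infty)$. Order $\Sigma$ by decreasing $|\beta_j|$, and call the initial segments \emph{prefixes}.

\begin{lemma}\label{lem:G}
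\begin{enumerate}[(i)]
\item For all $S\subseteq\Sigma$ we have $G(S)\ge\cF_\beta(t(S))$. If $S=\{j:tk\beta_j^2\ge1\}$, then $G(S)\le\cF_\beta(t)$.
\item Let $S$ be a prefix whose last element has $k\beta_j^2=1/u$, and let $R\subseteq S$. Then either $G(S)\le G(R)$, or $t(R)\le u$ and $G(S)-G(R)\le\cF_\beta(u)-\cF_\beta(t(R))$.
\item If $S\subseteq S'\subseteq\Sigma$ and $t=t(S)$, then
\[
\frac{|S'|}k+\frac1k\sum_{j\notin S'}\min\{tk\beta_j^2,1\}+d_p\phi\Big(\frac{\sigma^2t}{d_p}\Big)\ge\cF_\beta(t(S')).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\Phi(S,t)=|S|/k+tv(S)+d_p\phi(\sigma^2t/d_p)$. Its minimum over $t$ is $G(S)$, attained at $t(S)$. Its minimum over $S$ is $\cF_\beta(t)$, attained by any set that contains all $j$ with $tk\beta_j^2>1$ and none with $tk\beta_j^2<1$. This gives (i).

In (ii), suppose first that $t(R)>u$. Then $t(R)k\beta_j^2>1$ on $S$, so $G(S)\le\Phi(S,t(R))\le\Phi(R,t(R))=G(R)$. Otherwise use $G(S)\le\Phi(S,u)=\cF_\beta(u)$ together with (i).

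The left side of (iii) equals $\Phi(S',t)-\frac1k\sum_{j\notin S'}(tk\beta_j^2-1)_+$. Replace $t$ by $t(S')\ge t$. This does not increase the first term and does not decrease the sum. The resulting expression is at least $\cF_\beta(t(S'))$, term by term.
\end{proof}

\subsection{The score of true and false sets}

For $S\subseteq\Sigma$, let $y_S$ be the unit vector in the direction of the residual $Y-X\hat\beta_S$. Recall $g$ from \eqref{eq:g}, now with $L=\log(p/k)$.

\begin{lemma}\label{lem:true}
With probability tending to one, the following hold uniformly over $S\subseteq\Sigma$, with $s=2kL\,t(S)$:
\begin{gather}
\|\hat\beta_S-\beta_S\|=O(L^{-1/2}),\qquad \Psi(S)=\frac n2\log(n\sigma^2)+kL\,G(S)+O(k\sqrt L), \label{eq:true1}\\
\langle W,y_S\rangle=\sigma\sqrt s+O(\sqrt k),\qquad \sum_{j\in\Sigma\setminus S}\big(\langle X_j,y_S\rangle-\sqrt s\beta_j\big)^2=O(k), \label{eq:true2}\\
\sum_{j}e^{g(\langle X_j,y_S\rangle)}\le3Lp. \label{eq:true3}
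\end{gather}
\end{lemma}
\begin{proof}
Let $M$ be the matrix with columns $(X_j)_{j\in\Sigma}$ and $W$. By \eqref{eq:sv} we may assume that $M^\top M=n(I+E)$ with $\|E\|=O(\sqrt{k/n})=O(L^{-1/2})$. Write $Y-X\beta_S=Ma$, where $a=(\beta_{\Sigma\setminus S},\sigma)$ vanishes on $S$. Then $\hat\beta_S-\beta_S=(X_S^\top X_S)^{-1}X_S^\top Ma$ has norm $O(\|E\|)$. The residual is therefore $Ma'$ with $\|a'-a\|=O(\|E\|)$. It follows that
\[
\RSS(S)=n\|a\|^2(1+O(\|E\|)),\qquad \big\|M^\top y_S-\sqrt n\,a/\|a\|\big\|=O(\sqrt k).
\]
Since $\|a\|^2=\sigma^2+v(S)=n/s$, this gives \eqref{eq:true1} and \eqref{eq:true2}.

Given $\beta$ and $M$, the variables $e^{g(\langle X_j,y_S\rangle)-L}$ for $j\notin\Sigma$ are independent, lie in $[0,1]$, and have mean $O(\sqrt L\,k/p)$. By the Chernoff bound their sum exceeds $2kL$ with probability at most $\exp\{O(k\sqrt L)-2kL\}$. The indices in $\Sigma$ add at most $k$. A union bound over $S$ gives \eqref{eq:true3}.
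\end{proof}

\begin{lemma}\label{lem:false}
\begin{enumerate}[(i)]
\item Uniformly in $B\ge0$, the expected number of $B$-admissible sets is at most $e^{BkL+O(k\log L)}$.
\item With probability tending to one, every $A$ with $|A|\le k$ and $\Psi(A)\le\Psi(A\cap\Sigma)$ satisfies
\[
\Psi(A)\ge\Psi(A\cap\Sigma)-o(n)\qquad\text{and}\qquad\|\hat\beta_A-\beta\|^2=v(A\cap\Sigma)+o(1).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Write $S=A\cap\Sigma$, $m=|A\setminus\Sigma|$, and $\rho=\RSS(A)/\RSS(S)$. Put
\[
\Lambda(A):=mL+\frac n2\log\rho=\Psi(A)-\Psi(S)-m\sqrt L.
\]
For $m\ge1$, given $(\beta,X_\Sigma,W)$, rotation invariance shows that $\rho\sim\mathrm{Beta}(a,b)$ with $a=(n-|A|)/2$ and $b=m/2$. Let $\theta=1-3k/n$ and $\lambda=\theta n/2$, so that $a-\lambda\ge k$. The derivative of $\log\Gamma(x)$ lies between $\log(x-1)$ and $\log x$. Hence
\[
\E\rho^{-\lambda}=\frac{\Gamma(a+b)}{\Gamma(a)}\cdot\frac{\Gamma(a-\lambda)}{\Gamma(a-\lambda+b)}\le\Big(\frac{a+b}{a-\lambda-1}\Big)^b\le\Big(\frac nk\Big)^{k/2}.
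\]
Since $\sum_m\binom pme^{-mL}\le e^k$, we obtain
\begin{align}
\E\sum_{|A|\le k}e^{-\theta\Lambda(A)}\le\E\,2^{|\Sigma|}\cdot e^{k+(1-\theta)kL}\,(n/k)^{k/2}=e^{O(k\log L)}. \label{eq:sum}
\end{align}
A $B$-admissible set has $\Lambda(A)\le BkL$, which proves (i).

By \eqref{eq:sum} and Markov's inequality, with probability tending to one $\Lambda(A)\ge-k\log^2L$ for all $A$. This gives the first claim of (ii). If $\Psi(A)\le\Psi(S)$, it also gives $m\le m_0:=k\log^2L/\sqrt L=o(k)$. Then $\frac n2\log(1/\rho)=mL-\Lambda(A)=o(n)$, and so
\[
\|X(\hat\beta_A-\hat\beta_S)\|^2=\RSS(S)-\RSS(A)=o(n).
\]
There are at most $e^{m_0L+k}=e^{o(n)}$ sets $J$ with $|J|\le m_0$. By \eqref{eq:sv}, with probability tending to one all the matrices $X_{\Sigma\cup J}$ have smallest singular value at least $\sqrt n/2$. Hence $\|\hat\beta_A-\hat\beta_S\|=o(1)$, and \eqref{eq:true1} completes the proof.
\end{proof}

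\section{Properties of first-order searches}\label{app:search}

This appendix works in a reduced setting, in which the large coefficients have been removed. The matrix $X$ has $q$ columns, where $p-k\le q\le p$. The vector $\beta\in\reals^q$ is a uniformly random permutation of a deterministic vector with at most $k$ nonzero entries. For a constant $t_0>0$,
\begin{align}
t_0k\beta_j^2\le1\ \text{ for all }j,\qquad \|\beta\|^2\to v_0:=\err(t_0)\in(0,1]. \label{eq:reduced}
\end{align}
Lemmas~\ref{lem:G} and \ref{lem:true} hold here with the same proofs, and $\cF_\beta$ is deterministic. We fix $\eta\in(0,1/2)$ and a search with no seed and with depth at most $T=o(n)$. The $o(\cdot)$ terms may depend on $\eta$ and $T$, but not otherwise on the search. The constant $C$ depends only on $d$ and $\sigma$, and may change from line to line.

\subsection{Measuring progress by subsets of the support}

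Let $V_w$ be the span of the vectors $x_a$ over proper ancestors $a$ of $w$, and let $V_w^+=V_w+\mathrm{span}(x_w)$. Both are determined by the view of $w$. Write $\reals^S$ for the coordinate subspace on $S$. In each subspace $V$ fix, measurably, a $\frac12$-net of the unit sphere with at most $5^{\dim V}$ points.

A \emph{move} at a node $a$ changes a set $S\subseteq[q]$ as follows. Choose $x$ in the net of $V_a^++\reals^S$, and add to $S$ any subset of
\[
\mathrm{heavy}(x):=\{j:|x_j|\ge\eta/(8\sqrt k)\},
\]
keeping the size at most $k$. Let $\cS_w$ be the family of sets obtained from $\emptyset$ by at most $64/\eta^2$ moves at $w$ and its ancestors. This family is determined by the view of $w$. Each move has at most $(T+1)\,5^{T+k+1}\,2^{64k/\eta^2}$ outcomes, so
\begin{align}
|\cS_w|\le e^{o(n)}. \label{eq:family}
\end{align}
Say that $S\subseteq\Sigma$ is \emph{closed} for a subspace $V$ if $\|P_{V+\reals^S}\,\beta_{\Sigma\setminus S}\|\le\eta$. Given a compact interval $K\subset(0,\infty)$, call $w$ \emph{$K$-critical} if there are sets $S\subseteq S'\subseteq\Sigma$, both in $\cS_w$, such that $S$ is closed for $V_w$ and $t(S')\in K$.

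\begin{lemma}\label{lem:progress}
There are sets $S_w\subseteq\Sigma$ with the following properties.
\begin{enumerate}[(i)]
\item $\|x_w-\beta\|^2\ge v(S_w)-8\eta$.
\item If $t(S_w)\in K$, then $w$ is $K$-critical.
\item Let $K=[t',t'']$ with fixed $t_0<t'<t''$, and let $p$ be large. If $t(S_w)\ge t''$, then $w$ or one of its ancestors is $K$-critical.
\end{enumerate}
\end{lemma}
\begin{proof}
At the node $w$, start from the set $S$ of its parent, or from $\emptyset$ at the root. Suppose that $S$ is not closed for $V_w^+$. Then some $x$ in the net of $V_w^++\reals^S$ has $\langle x,\beta_{\Sigma\setminus S}\rangle>\eta/2$. Since $\|\beta\|_1\le2\sqrt k$, the coordinates outside $\mathrm{heavy}(x)$ contribute at most $\eta/4$ to this inner product. So adding $\mathrm{heavy}(x)\cap\Sigma$ to $S$ is a move that lowers $v(S)$ by at least $\eta^2/16$. Repeat until $S$ is closed for $V_w^+$, and call the result $S_w$.

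As $\|\beta\|^2\le4$, at most $64/\eta^2$ moves are made on the whole path from the root. Thus $S_w\in\cS_w$. The starting set at $w$ also lies in $\cS_w$ and is closed for $V_w$, which gives (ii).

For (iii), carry out each move one element at a time. Every set that occurs at a node $a$ belongs to $\cS_a$. By \eqref{eq:reduced}, $t(S)$ starts at $t_0+o(1)$ and grows in steps of size $O(1/k)$. So it visits $K$, and the node where this happens is $K$-critical.

Part (i) is trivial if $\|x_w\|\ge4$. Otherwise put $b=\beta_{\Sigma\setminus S_w}$. Since $x_w\in V_w^+$, we have $\langle x_w,b\rangle\le4\eta$. Therefore $\|\beta-x_w\|^2\ge2\langle\beta-x_w,b\rangle-\|b\|^2\ge\|b\|^2-8\eta$.
\end{proof}

\subsection{The likelihood of a view}

Let $Q$ be the $\sigma$-finite measure on $(X,Y)$ that is the product of the standard Gaussian law and Lebesgue measure. Consider a transcript made of $Y$ and the answers to finitely many adaptive queries $Xx$ and $X^\top u$. Let $V$ be the span of the vectors $x$, and $U$ the span of the vectors $u$. Call the transcript \emph{complete} if $Y\in U$ and $XV\subseteq U$.

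\begin{lemma}\label{lem:lik}
Given $\beta$, the law of a complete transcript has density
\begin{align}
\ell(\beta)=(2\pi)^{-n/2}\,\sigma^{-r}\,\big(\sigma^2+\|P_V^\perp\beta\|^2\big)^{-(n-r)/2}\exp\Big\{-\frac{\|Y-P_UX\beta\|^2}{2\sigma^2}\Big\} \label{eq:lik}
\end{align}
with respect to its law under $Q$, where $r=\dim U$.
\end{lemma}
\begin{proof}
Under $Q$, given the transcript, $P_U^\perp XP_V^\perp$ has the law of $P_U^\perp\widetilde XP_V^\perp$ for a fresh Gaussian matrix $\widetilde X$. This is the conditioning argument of \cite{Bolt,BM}. It follows by induction, because each query reveals the unexplored block along one known direction, and the rest of the block is independent of that part.

Completeness gives $P_U^\perp XP_V=0$. So, given the transcript, $X\beta$ is Gaussian under $Q$ with mean $P_UX\beta$ and covariance $\|P_V^\perp\beta\|^2P_U^\perp$. The density of $(X,Y)$ given $\beta$ with respect to $Q$ is the $\normal(0,\sigma^2I)$ density at $Y-X\beta$. Its conditional mean is the density of $\normal(P_UX\beta,\ \sigma^2I+\|P_V^\perp\beta\|^2P_U^\perp)$ at $Y$. Since $Y\in U$, this is \eqref{eq:lik}.
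\end{proof}

The next lemma will bound the average of \eqref{eq:lik} over the prior from below, for all shallow views at once. It builds alternative explanations of $Y$ out of null columns.

\begin{lemma}\label{lem:denominator}
Let $\E'$ denote the average over an independent copy $\beta'$ of $\beta$. With probability tending to one, every subspace $U\ni Y$ of dimension at most $2T+1$ satisfies
\[
\E'\exp\Big\{-\frac{\|Y-P_UX\beta'\|^2}{2\sigma^2}\Big\}\ge e^{-n/2-C\eta n}.
\]
\end{lemma}
\begin{proof}
Put $y=Y/\|Y\|$, $z=X^\top y$, $X^\perp=(I-yy^\top)X$ and $s=2kLt_0$. By \eqref{eq:reduced}, $s(\sigma^2+v_0)\sim n$. With probability tending to one, $\|Y\|=(1+o(1))\sqrt s\,(\sigma^2+v_0)$.

Let $b_1,b_2,\dots$ be the nonzero values of $\beta$, and let $m_i=\lfloor(1-\eta)\sqrt s\,b_i\rfloor$. By \eqref{eq:reduced}, $|m_i|\le(1-\eta)\sqrt{2L}+1$. For each integer $m$ in this range define
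\[
J_m:=\{j\notin\Sigma:m\le z_j<m+1\},\qquad N_m:=|J_m|.
\]
Given $(\beta,Y)$, the columns outside $\Sigma$ are independent standard Gaussian vectors, and each $z_j$ is independent of $X_j^\perp$. By the Chernoff bound and \eqref{eq:sv}, with probability tending to one all $O(\sqrt L)$ values of $m$ satisfy
\begin{align}
N_m\ge p\,e^{-m^2/2-C\sqrt L}\ge ke^{\eta L}\ge n\ge2k,\qquad \|X^\perp_{J_m}\|_{\rm op}\le3\sqrt{N_m}. \label{eq:pools}
\end{align}
None of these events involves $U$. We fix data for which they hold.

Generate $\beta'$ by putting the $b_i$ at distinct random positions, and let $\mathcal E$ be the event that each $b_i$ lands in $J_{m_i}$. By \eqref{eq:pools},
\[
\Prob'(\mathcal E)\ge\prod_i\frac{N_{m_i}-k}{p}\ge e^{-sv_0/2-o(n)}.
\]
On $\mathcal E$ we have $\langle z,\beta'\rangle=(1-\eta)\sqrt s\,\|b\|^2+O(\sqrt k)$.

Given $\mathcal E$, the restrictions of $\beta'$ to the sets $J_m$ are independent, and each is exchangeable with a fixed sum. The restriction to $J_m$ has a mean vector of norm at most $N_m^{-1/2}\sum_{i:m_i=m}|b_i|$. Its covariance matrix has norm at most $(N_m-1)^{-1}\sum_{i:m_i=m}b_i^2$. By \eqref{eq:pools}, the conditional mean of $X^\perp\beta'$ has norm at most $3\|b\|_1\le6\sqrt k$, and its conditional covariance has norm at most $18\|b\|^2\le72$. So for every $U$ as in the statement,
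\[
\E'\big[\|P_UX^\perp\beta'\|^2\mid\mathcal E\big]\le36k+72(2T+1)=o(n).
\]
Since $y\in U$,
\[
\|Y-P_UX\beta'\|^2=(\|Y\|-\langle z,\beta'\rangle)^2+\|P_UX^\perp\beta'\|^2.
\]
The conditional mean of this quantity is $s(\sigma^2+\eta v_0)^2+o(n)$. By Jensen's inequality, the logarithm of the average in the statement is at least
\[
-\frac{sv_0}2-\frac{s(\sigma^2+\eta v_0)^2}{2\sigma^2}-o(n)\ge-\frac n2-C\eta n. \qedhere
\]
\end{proof}

\subsection{Critical nodes are rare}

\begin{prop}\label{prop:rare}
Suppose that each node is marked or unmarked according to its view, and let $N$ be the expected number of marked nodes. Put $f_0=d\log(1+v_0/\sigma^2)$. For large $p$,
\[
\Prob(\text{some marked node is $K$-critical})\le o(1)+N\exp\Big\{-kL\Big(\min_K\cF_\beta-f_0-C\eta\Big)\Big\}.
\]
\end{prop}
\begin{proof}
Let $\mathcal G$ be the intersection of the events in Lemmas~\ref{lem:true} and \ref{lem:denominator}, and put $\kappa=(2\pi e\sigma^2)^{-n/2}$. Fix a node $w$.

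\emph{Step 1: the marginal density.} Complete the view of $w$ by adding $X^\top Y$, and $X^\top(Xx_a)$ for each proper ancestor $a$. Then $\dim U\le2T+1$. The marginal density of the completed view with respect to $Q$ is $Z_w=\E'\ell(\beta')$. The prefactor in \eqref{eq:lik} is at least $(2\pi(\sigma^2+\|\beta\|^2))^{-n/2}$. So Lemma~\ref{lem:denominator} shows that on $\mathcal G$,
\[
Z_w\ge z_-:=\kappa\,e^{-kL(f_0+C\eta)}.
\]

\emph{Step 2: the likelihood at a critical node.} Fix deterministic sets $S\subseteq S'\subseteq[q]$ of size at most $k$. Extend the completed view by $X_j$ and $X^\top X_j$ for $j\in S$. This extended transcript is complete, with $V=V_w+\reals^S$ and $\dim U\le2T+k+1=o(n)$. Let $\ell_S$ be its likelihood \eqref{eq:lik}. The direction $y_S$ of the residual $Y-X\hat\beta_S$ lies in $U$. So the extended transcript determines the weights
\[
\omega_j:=e^L\quad(j\in S'),\qquad \omega_j:=e^{g(\langle X_j,y_S\rangle)}\quad(j\notin S').
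\]

Suppose that $\mathcal G$ holds and that $(S,S')$ witnesses that $w$ is $K$-critical. Write $t=t(S)$ and $s=2kLt=n/(\sigma^2+v(S))$. As $S$ is closed for $V_w$, we have $\|P_V^\perp\beta\|^2\ge v(S)-\eta^2$. By \eqref{eq:true2},
\[
\sigma^{-2}\|Y-P_UX\beta\|^2=\|P_UW\|^2\ge\langle W,y_S\rangle^2=s\sigma^2+o(n).
\]
We insert these bounds in \eqref{eq:lik} and use $\sigma^2t/d_p=\sigma^2/(\sigma^2+v(S))$. This gives
\[
\ell_S(\beta)\le\kappa\exp\big\{-kL\,d_p\,\phi(\sigma^2t/d_p)+C\eta n\big\}.
\]
Next, \eqref{eq:true2} and the Lipschitz bound on $g$ give
\[
\sum_{j\in\Sigma}\log\omega_j\ge L|S'|+L\sum_{j\notin S'}\min\{tk\beta_j^2,1\}-O(k\sqrt L).
\]
Combining the last two displays with Lemma~\ref{lem:G}(iii), and using \eqref{eq:true3}, we obtain
\begin{align}
\ell_S(\beta)\le z_+\prod_{j\in\Sigma}\omega_j\quad\text{and}\quad\frac1q\sum_{j=1}^q\omega_j\le5L,\qquad\text{where } z_+:=\kappa\,e^{-kL(\min_K\cF_\beta-C\eta)}. \label{eq:key}
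\end{align}

\emph{Step 3: change of measure.} The inequalities \eqref{eq:key} involve only $\beta$ and the extended transcript. Under the prior, $\Sigma$ is a uniform set of a fixed size at most $k$. So for fixed weights that satisfy the second inequality, Maclaurin's inequality bounds the prior mean of $\prod_{j\in\Sigma}\omega_j$ by $(5L)^k$. Let
\[
\mathcal A_{S,S'}:=\{w\text{ is marked},\ S,S'\in\cS_w,\ Z_w\ge z_-\}.
\]
This event is determined by the completed view. Lemma~\ref{lem:lik} and Tonelli's theorem give
\begin{align*}
\Prob\big(\mathcal G,\ w\text{ is marked},\ (S,S')\text{ is a witness}\big)
&\le\int_{\mathcal A_{S,S'}}\E_\beta\big[\ell_S(\beta)\,\mathbf 1\{\eqref{eq:key}\text{ holds}\}\big]\,dQ\\
&\le z_+(5L)^k\,Q(\mathcal A_{S,S'}),
\end{align*}
where $\E_\beta$ is the prior mean with the transcript held fixed. By \eqref{eq:family}, and because $Z_w$ is the density of the completed view,
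\[
\sum_{S,S'}Q(\mathcal A_{S,S'})\le e^{o(n)}\,Q(w\text{ is marked},\ Z_w\ge z_-)\le\frac{e^{o(n)}}{z_-}\,\Prob(w\text{ is marked}).
\]
Since $(5L)^k=e^{o(n)}$, we conclude that
\[
\Prob(\mathcal G,\ w\text{ is marked and $K$-critical})\le e^{o(n)}\,\frac{z_+}{z_-}\,\Prob(w\text{ is marked}).
\]
It remains to sum over $w$ and add $\Prob(\mathcal G^c)=o(1)$.
\end{proof}

\section{Proofs of Main Results}

\subsection{Proof of Theorem~\ref{thm:upper}}

Each reachable set has at most $p$ extensions, and a test of admissibility costs $2^kp^{O(1)}=e^{o(n)}$ operations. Lemma~\ref{lem:false}(i) therefore gives the bound on the time. With $L^{-1/4}$ in place of $B$, it gives the bound on the number of reports.

To obtain a first-order search, take as nodes the sequences $(j_1,\dots,j_m)$ of distinct indices with $m\le k$, and give each one an extra leaf that makes its report, if any. The node $(j_1,\dots,j_m)$ queries the column $X_{j_m}$. Its children are live if the sequence is the lexicographically first ordering of its set in which all initial segments are $B$-admissible. This condition depends only on $Y,X_{j_1},\dots,X_{j_m}$, and it passes to initial segments. Each reachable set accounts for at most $p+1$ live nodes, and the depth is $k+1=o(n)$.

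We turn to the error. Let $t_*=\underline t_B$ and $S^\circ=\{j:t_*k\beta_j^2\ge1\}$. Since $t_*<\underline\tau_B$, we have $B':=\max_{t\le t_*}D(t)<B$. By Lemma~\ref{lem:G}(ii), every prefix $S\subseteq S^\circ$ and every $R\subseteq S$ satisfy $G(S)-G(R)\le B'+o(1)$. By \eqref{eq:true1}, all these prefixes are reachable.

Let $S_*$ minimize $G$ among these prefixes. If $R\subseteq S_*$, then $G(R)$ is at least the value of $G$ on the prefix of size $|R|$, and hence at least $G(S_*)$. The error term in \eqref{eq:true1} is $o(kL^{3/4})$. So $S_*$ is $L^{-1/4}$-admissible and makes a report.

Let $\hat A$ be the set chosen in step 3, and let $\hat S=\hat A\cap\Sigma$. Then $\Psi(\hat A)\le\Psi(S_*)$ and $\Psi(\hat A)\le\Psi(\hat S)$. Lemma~\ref{lem:false}(ii), \eqref{eq:true1} and Lemma~\ref{lem:G}(i) give
\begin{align}
\cF_\beta(t(\hat S))\le G(\hat S)\le G(S_*)+o(1)\le G(S^\circ)+o(1)\le\cF_\beta(t_*)+o(1). \label{eq:select}
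\end{align}
By the choice of $t_*$, we have $\cF>\cF(t_*)$ on $(0,t_*)$. So $t(\hat S)\ge t_*-o(1)$, that is, $v(\hat S)\le\err(t_*)+o(1)$. By Lemma~\ref{lem:false}(ii), the error of $\hat\beta$ is $v(\hat S)+o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $t_0=\overline t_B$ and $v_0=\err(t_0)$. If $v_0=0$ there is nothing to prove, so assume that $v_0>0$.

We first pass to the setting of Appendix~\ref{app:search}. Let $\Sigma_0=\{j:t_0k\beta_j^2\ge1\}$. Condition on the seed, on the multiset of entries of $\beta$, on $\beta_{\Sigma_0}$, and on the columns $X_{\Sigma_0}$. Let $X^\circ$ and $\beta^\circ$ consist of the remaining columns and entries. Then $X^\circ$ is standard Gaussian, $\beta^\circ$ is a uniform permutation of a fixed vector, and $Y-X\beta_{\Sigma_0}=X^\circ\beta^\circ+\sigma W$. Each product with $X$ or $X^\top$ can be computed from one product with $X^\circ$ or its transpose. So the search becomes a search for the reduced model, with the same live and reporting nodes. Deleting the coordinates in $\Sigma_0$ does not increase the error of any $x_w$.

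By Lemma~\ref{lem:min}, $\|\beta^\circ\|^2\to v_0$, so \eqref{eq:reduced} holds. For $t\ge t_0$ we have $\cF_{\beta^\circ}(t)=\cF_\beta(t)-|\Sigma_0|/k$. Also $\cF_{\beta^\circ}(t_0)\to t_0v_0+d\phi(\sigma^2t_0/d)=f_0$. Therefore
\[
\cF_{\beta^\circ}(t)-f_0\to\cF(t)-\cF(t_0)\qquad\text{locally uniformly on }[t_0,\infty).
\]
These limits hold in probability, so they hold uniformly over a set of multisets whose probability tends to one. We apply Proposition~\ref{prop:rare} conditionally and average. For $K\subset[t_0,\infty)$ this gives
\begin{align}
\Prob(\text{some marked node is $K$-critical})\le o(1)+N\exp\Big\{-kL\Big(\min_K\cF-\cF(t_0)-C\eta\Big)\Big\}, \label{eq:final}
\end{align}
where $N$ is the unconditional expected number of marked nodes. Critical nodes and the sets $S_w$ refer to the reduced model.

(a) There are points $t_1>\overline\tau_B$, arbitrarily close to $\overline\tau_B$, with $D(t_1)>B$. Since $\cF(\overline\tau_B)=\cF(t_0)+B$, for $t_1$ close enough $t_0$ is still the largest minimizer of $\cF$ on $(0,t_1]$. Then $\cF(t_1)-\cF(t_0)>B$. Choose $t'\in(t_0,t_1)$ so that $K=[t',t_1]$ satisfies $\min_K\cF-\cF(t_0)>B$, and mark the live nodes. For all small $\eta$, the right side of \eqref{eq:final} tends to zero. Ancestors of live nodes are live. So by Lemma~\ref{lem:progress}(iii), with probability tending to one,
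\begin{align}
t(S_w)<t_1\qquad\text{for every live node }w. \label{eq:stuck}
\end{align}
Lemma~\ref{lem:progress}(i) now gives $\|x_w-\beta\|^2\ge\err(t_1)-8\eta-o(1)$. Let $\eta\downarrow0$ and then $t_1\downarrow\overline\tau_B$.

(b) Keep one such $t_1$ and fix $t_2\in(t_0,t_1)$. For $K=[t_2,t_1]$ we have $\min_K\cF>\cF(t_0)$. Mark the reporting nodes, so that $N=e^{o(n)}$. For all small $\eta$, the right side of \eqref{eq:final} again tends to zero. By Lemma~\ref{lem:progress}(ii) and \eqref{eq:stuck}, every reporting node then has $t(S_w)<t_2$. Its error is therefore at least $\err(t_2)-8\eta-o(1)$. Let $\eta\downarrow0$ and then $t_2\downarrow t_0$. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

The I-MMSE relation $I'=M/2$ and dominated convergence give $I(2Ht)/H\to\min\{t,1\}$. Since $I(2H)\le\frac12\log(1+2H)$, this forces $H\to0$. The heaviest atom has mass at least $e^{-H}$, so $\eps\to0$. The mean and variance conditions give $a^2\le\eps/(1-\eps)$.

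Let $\beta_0$ have the law $\pi$ shifted by $-a$. The shift does not change $I$, and $\E\beta_0^2=1+a^2\to1$. Conditioning on whether $\beta_0=0$ gives
\[
(1-o(1))H=I(2H)\le h(\eps)+\frac\eps2\log\Big(1+\frac{4H}\eps\Big).
\]
Because $H\ge h(\eps)$, we have $H/\eps\to\infty$, and the last term is $o(H)$. Hence $H\sim\eps\log(1/\eps)$. Lemma~\ref{lem:single} then shows that $\eps^{-1}\E\min\{t\eps\beta_0^2,1\}\to\min\{t,1\}$.

Take $k=\lceil\eps p+(\eps p)^{2/3}\rceil$. Then $\Prob(|\Sigma|\le k)\to1$ and $\E\,2^{|\Sigma|}\le e^k$. The variance of $\cI_\beta(t)$ is at most $1/k$, so $\cI_\beta(t)\to\min\{t,1\}$ in probability. Finally, $\|\beta\|^2\ge\cI_\beta(1)$, and both sides have mean tending to one. So $\|\beta\|^2\to1$ in probability. \qed

\subsection{Proof of Proposition~\ref{prop:mitm}}

For $|A|=k/2$ let $x_A=\mathbf 1_A/\sqrt k$. There are $e^{kL/2+O(k)}$ such sets. Partition $\reals^n$ into cubes of side $\sigma$, and sort the sets $A$ by the cube that contains $Xx_A$. For each $A'$ of size $k/2$, list the cubes that meet the ball of radius $2\sigma\sqrt n$ about $Y-Xx_{A'}$. Examine every pair $(A,A')$ with $A$ stored in one of these cubes. Output the fit on the set $\hat A$ of lowest score among all subsets of the examined unions $A\cup A'$.

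The listed cubes lie in a ball of radius $3\sigma\sqrt n$, whose volume is at most $(18\pi e\sigma^2)^{n/2}$. So there are at most $e^{3n}$ of them, and they can be listed coordinate by coordinate with polynomial overhead.

Consider a pair with $m$ indices outside $\Sigma$, counted with multiplicity. It has $\|x_A+x_{A'}-\beta\|^2\ge m/k$. It is examined only if $\|Y-X(x_A+x_{A'})\|\le3\sigma\sqrt n$. Bounding the Gaussian density by its maximum, we see that this has probability at most
\[
(9e)^{n/2}\Big(1+\frac mk\snr\Big)^{-n/2}\le(9e)^{n/2}e^{-mL}.
\]
The inequality uses the concavity of the logarithm and $d\log(1+\snr)>1$. There are at most $4^k\binom{2p}m\le e^{mL+O(k)}$ such pairs. So the expected number of examined pairs is at most $e^{3n}$, and the expected time is at most $e^{kL/2+3n+o(n)}$.

With probability tending to one $\|W\|\le2\sqrt n$, and then $\Sigma$ is an examined union. As in \eqref{eq:select}, the set $\hat S=\hat A\cap\Sigma$ satisfies $\cF_\beta(t(\hat S))\le G(\Sigma)+o(1)=1+o(1)$. The minimum of $\cF$ is $1$ and is attained only at $d/\sigma^2$. Hence $v(\hat S)\to0$, and Lemma~\ref{lem:false}(ii) completes the proof. \qed

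\end{document}
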